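# The Memory Cost of Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an online clustering bandit algorithm must remember about its users. Suppose that $n$ users fall into $m$ unknown clusters, each round offers $c$ context vectors in $\mathbb R^d$, and the algorithm has $ns$ bits of memory. With $k=\min\{m,d\}$, the minimax regret over $T$ rounds is

$$\widetilde\Theta\left(\sqrt{\frac{nTk}{1+\min\{s,k\}/c}}\right),$$

provided that $n$ and $T/n$ exceed fixed polynomials in $m,d,c$, and $s$ is at least polylogarithmic. The lower bound holds even if the algorithm is told the cluster vectors. The matching algorithm learns them, and knows the context distribution.

## 1 Introduction

A recommendation service with many users sees little feedback from each of them, so it pays to pool users who behave alike. Gentile, Li and Zappella (2014) formalized this as the online clustering of linear bandits. Their algorithm, CLUB, discovers a hidden partition of the users while serving them.

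One attraction of clustering is scalability. Once the partition is known, a user is described by a label of $\log_2m$ bits. To find these labels, however, CLUB keeps a $d\times d$ matrix for every user, and so do its successors (Li et al., 2019, 2025). It is natural to ask how much of this $nd^2$ storage can be saved, and what the saving costs in regret.

We answer this question up to logarithmic factors when the users are many. For $c\le k=\min\{m,d\}$ there are three regimes.

| Bits per user | Minimax regret |
|---|---|
| $s\le c$ | $\sqrt{knT}$ |
| $c\le s\le k$ | $\sqrt{cknT/s}$ |
| $s\ge k$ | $\sqrt{cnT}$ |

For $c\ge k$ the rate is $\sqrt{knT}$ throughout. Thus, for a constant number of arms, the $d^2$ numbers per user can be reduced to about $\min\{m,d\}$ at optimal regret, and no further. This can be exponentially more than the label being learned. Moreover, memory beyond a polylogarithmic amount is of essentially no use until it exceeds one bit per user *per arm*.

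The lower bound controls how much evidence a bounded memory retains when the learner chooses its own observations. The algorithm uses random projections when $c\le\min\{s,k\}$, and a refinement of clustering by connected components otherwise. Proofs and the discussion of related work are in the appendix.

## 2 Learning Model

We use the model of Gentile et al. (2014) with a fixed number of arms. Each user $i\in\{1,\dots,n\}$ has an unknown unit vector $u_i\in\mathbb R^d$. These vectors take at most $m$ distinct values, which define the *clusters*. We assume $m,d\ge3$ and $c\ge2$.

In round $t$, a uniformly random user $i_t$ arrives with a list $C_t$ of $c$ independent draws from a distribution $\mathcal D$ on the unit sphere. The learner selects $\bar x_t\in C_t$ and observes a payoff $a_t\in[-1,1]$ with conditional mean $u_{i_t}^\top\bar x_t$. Its regret in that round is

$$r_t=\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top\bar x_t .$$

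We write $\lambda$ for the least eigenvalue of $\mathbb E_{\mathcal D}[XX^\top]$, and $\gamma$ for a lower bound on the distance between distinct cluster vectors. We omit the variance condition of the original regret theorem, for the reason given in Appendix A.3.

An algorithm has **$s$ bits per user** if all it carries from one round to the next is a state of $ns$ bits. The state may be shared among users in any way. The algorithm also has the round number, a read-only random string, and unlimited computation within a round. The minimax regret is

$$R^*=\sup_{\mathcal D}\ \inf_{\text{algorithm}}\ \sup_{\text{users, payoff laws}}\ \mathbb E\sum_{t=1}^Tr_t ,$$

so the algorithm may depend on $\mathcal D$ and on $n,m,d,c,s,T$.

With the partition given, the reference bound $\widetilde O(d\sqrt{mT})$ does not grow with $n$. The analysis of CLUB adds the cost of a transient in which the partition is learned. We study this cost, both for a given $\gamma$ and in the worst case. Throughout,

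$$k=\min\{m,d\},\qquad \Gamma=\frac{k}{1+\min\{s,k\}/c}\ \ge1,$$

and a tilde hides powers of $\log T$.

## 3 The Lower Bound

### 3.1 Construction

Let $q=\min\{\lfloor(m-1)/2\rfloor,\,d-2\}\ge k/4$ and $\alpha=1/\sqrt{2d}$. Let $e_0,\dots,e_{d-1}$ be the standard basis.

A *pattern* is a vector $\xi\in\{0,\pm1\}^q$ with independent entries, each equal to $+1$ with probability $1/(2c)$ and to $-1$ with probability $1/(2c)$. A context vector is

$$X=\alpha\Big(e_0+\sum_{j=1}^q\xi_je_j\Big)+X',$$

where $X'$ occupies the remaining coordinates. Its entries have independent random signs and a common magnitude, chosen so that $\|X\|=1$. Since $\|X'\|^2\ge1/2$, the matrix $\mathbb E[XX^\top]$ is diagonal with $\lambda=1/(2cd)$.

Put $\mathcal J=\{\pm1,\dots,\pm q\}$, $e_{-j}=-e_j$ and $\xi_{-j}=-\xi_j$. The $2q+1\le m$ cluster vectors are

$$u^{(0)}=e_0,\qquad u^{(j)}=\sqrt{1-\gamma^2}\,e_0+\gamma e_j\quad(j\in\mathcal J).$$

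Their pairwise distances lie in $[\gamma,2\gamma]$. The users receive independent types $J_i$, equal to $0$ with probability $1/2$ and uniform on $\mathcal J$ otherwise, and $u_i=u^{(J_i)}$. Payoffs take the values $\pm1$.

### 3.2 Regret Analysis

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $0<\gamma\le1/(24ck)$, and set*

$$\Delta=\alpha\gamma=\gamma\sqrt{c\lambda},\qquad B=\frac{\min\{s,k\}}c+\ln k\,\ln c .$$

*On the instance above, every algorithm with $s$ bits per user, even one that knows the cluster vectors, satisfies*

$$\mathbb E\,r_t\ge\frac{\Delta}{16}\qquad\text{for all }t\le\frac{nk}{C_0\Delta^2B}.$$

*Consequently, if $T\ge nc^2d^4$, then*

$$R^*\ge\frac1{16}\sqrt{\frac{nTk}{C_0B}}=\widetilde\Omega\big(\sqrt{nT\Gamma}\big).$$

**Remark 1.** The intuition for $\Gamma$ is as follows. There are about $k$ hypotheses per user, and each needs about $\Delta^{-2}$ relevant payoffs. A typical arm is relevant to a fraction $1/c$ of them. A learner that tracks $s$ hypotheses therefore advances $s/c$ of them per visit, and its choice of arm advances about one more.

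**Remark 2.** Take $c=2$, $m\ge d$ and polylogarithmic $s$. The transient then lasts at least $nd/(\lambda\gamma^2)$ rounds, up to logarithmic factors. This is the clustering time in the analyses of Gentile et al. (2014) and Li et al. (2025). One cannot both shorten that time by a polynomial factor and bring the memory down to the size of the labels.

**Remark 3.** If $m\ge d$ and $s\le c$, the bound is $\widetilde\Omega(\sqrt{dnT})$. Independent linear bandits with unrestricted memory attain this rate with no clustering at all (Chu et al., 2011).

## 4 The Algorithm

A *policy* $\pi$ is a possibly randomized rule that selects $\bar x$ from a list of contexts. Define

$$\phi_\pi=\mathbb E_\pi[\bar x],\qquad g_v(\pi)=\max_{\pi'}v^\top(\phi_{\pi'}-\phi_\pi).$$

The maximum is attained by the policy that is greedy for $v$, and $g_{u_i}(\pi)$ is the expected regret of $\pi$ on user $i$.

Time is divided into *sweeps*. A sweep ends once every user has arrived in it. Each user is served by one policy during a sweep, and only that user's first visit is recorded. A recorded payoff is replaced by a random sign with the same mean, so observations under a fixed policy are independent.

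Sweeps form phases $h=0,1,\dots$, with parameters $\epsilon=2^{-h}$ and $\tau=4^h\tau_0$. Here $\tau_0=\widetilde O(\Gamma)$ is a power of two fixed in Appendix A.2. The integer $\Lambda$ is a sufficiently large constant multiple of $\lceil\log_2T\rceil$.

A phase starts with estimates $v_i$ that take at most $m$ values, initially all zero. Users with the same estimate $v$ form a *group*. Errors within that group are measured by the seminorm

$$\|z\|_*=\sup_\pi\frac{|z^\top\phi_\pi|}{\sqrt{1+g_v(\pi)/\epsilon}}\le\|z\| .$$

For a policy with $\Sigma=\mathbb E[\bar x\bar x^\top]$, write $\|z\|_\Sigma^2=z^\top\Sigma z$. For a distribution $p$ over policies, write $\|z\|_p^2=\mathbb E_{\pi\sim p}(z^\top\phi_\pi)^2$. Lemma 4 supplies two ways to explore:

- **(E1)** A policy with $g_v\le\epsilon$ and $\|z\|_*^2\le c\|z\|_\Sigma^2$ for all $z$.
- **(E2)** For any subspace $U$, a distribution $p$ with $\mathbb E_pg_v\le\epsilon$ and $\|z\|_*^2\le2\dim(U)\|z\|_p^2$ for all $z\in U$.

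If $c\le\min\{s,k\}$, the algorithm runs in *sketch mode*. Its base policy is (E1), and we put $\kappa=c$ and $\rho=1/\tau$. Otherwise it runs in *scan mode*. Its base policy is the mixture (E2) for $U=\mathbb R^d$, and we put $\kappa=2d$ and $\rho=1/(d\tau)$.

From now on $\Sigma$ refers to the base policy. In both modes $\|z\|_*^2\le\kappa\|z\|_\Sigma^2$, by Jensen's inequality in the second case. Put $A=(\Sigma+\rho I)^{-1/2}$, and call $o=aA\bar x$ an *observation*.

All groups perform Steps 1–3 in parallel.

**Step 1: find a subspace.** If $m\ge d$, let $W=\mathbb R^d$. Otherwise repeat the following $\Lambda$ times.

- Play the base policy for $2\tau$ sweeps. Let $y_i$ and $y_i'$ be the average observations of user $i$ in the two halves.
- With fresh random signs $\omega_{il}$ for $l\le b=100d^6$, accumulate only the sums $\sum_i\omega_{il}y_i$ and $\sum_i\omega_{il}y_i'$.
- Take the top $m$ eigenvectors of the symmetric part of
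$$G=\frac1b\sum_{l=1}^b\Big(\sum_i\omega_{il}y_i\Big)\Big(\sum_i\omega_{il}y_i'\Big)^{\!\top}.$$

Let $W$ be the span of all these eigenvectors. In either case $k'=\dim W\le k\Lambda$.

**Step 2, sketch mode: form blocks.** Let $R$ project onto a uniformly random subspace of $W$ of dimension $r=\min\{k',\lfloor s/\Lambda\rfloor\}$. Play the base policy for $\tau$ sweeps, and store each user's average $y_i$ of $Ro$. Choose vectors $\hat\mu_i$ with at most $m$ distinct values that minimize $\sum_i\|y_i-\hat\mu_i\|^2$. Users with equal $\hat\mu_i$ form a *block*.

**Step 2, scan mode: form blocks.** Let $p$ be given by (E2) for $U=AW$. Make $\Lambda$ passes, each starting with all unassigned users in one block. In a pass, draw $2^l\Lambda$ independent policies from $p$ for each $l=0,\dots,\log_2\tau$. Process each policy of level $l$ as follows.

- Play it on the whole group for $\Lambda\tau2^{-l}$ sweeps, and compute each user's average payoff.
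- Sort these averages into consecutive half-open bins of length $2\beta_l$, where $\beta_l=\sqrt{2^l/\tau}$.
- Call a bin a *separator* of a block if the block has members on both sides of it, and has at most $1/\Lambda$ times as many members in the bin as on the smaller side. While some block has a separator, set aside its members in that bin and split the rest into the two sides.

At the end of a pass its blocks become final, and the users set aside remain unassigned. If there are more than $m\Lambda$ blocks in the end, replace them by a single block.

**Step 3: pool.** Play the base policy for $\tau$ sweeps. For each user $i$, set $\hat u_i=A\bar o$, where $\bar o$ is the average observation of that user's block.

**Step 4: merge.** Choose new estimates $v_i'$ from a fixed $1/T$-net of the unit ball, with at most $m$ distinct values overall, so as to minimize $\sum_{i=1}^n\|v_i'-\hat u_i\|_*^2$. Each term uses the seminorm of its own group.

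### 4.1 Implementation

Assume $T\ge n\ge m^3d^7$ and $s\ge\Lambda^2$. As Appendix A.2 shows, only phases with $\tau\le T$ matter.

Before a vector is added to a sum, its coordinates are rounded independently and without bias to multiples of $1/T$. For $Ro$ we use an orthonormal basis of the range of $R$. Every stored number then takes $O(\log T)$ bits.

Each user needs a group index, a block index, a few flags, and either $r$ running sums or one. The estimates and the sums of Steps 1 and 3 take

$$O\big((md^7+m^2d)\Lambda\log T\big)=O(n\Lambda\log T)$$

further bits. Everything else, including $A$, $W$, $R$ and the policies, is recomputed from the state, the random string and $\mathcal D$. The total is at most $ns$ bits when $\Lambda/\log T$ is a large enough constant.

### 4.2 Regret Analysis

**Theorem 2.** *Let $T\ge n\ge m^3d^7$ and $s\ge\Lambda^2$, where $\Lambda=\Theta(\log T)$ is as above. For every $\mathcal D$ there is an algorithm with $s$ bits per user and expected regret $\widetilde O(\sqrt{nT\Gamma})$. If also $T\ge nc^2d^4$, then*

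$$R^*=\widetilde\Theta\big(\sqrt{nT\Gamma}\big).$$

**Remark 4.** The upper bound needs no assumption on $\gamma$ or $\lambda$. Its purpose is to show that Theorem 1 is tight. Unlike CLUB, the algorithm knows $m$ and $\mathcal D$, and it is not computationally efficient. We have not optimized the polynomial $m^3d^7$.

## A Appendix

### A.1 Proof of Theorem 1

Fix the random string, so that the algorithm is deterministic. The letter $C$ denotes universal constants, and information is measured in nats.

Set $\ell=\lceil\log_2(2q)\rceil$ and $L=c\ell$. Then $\ell\le\min\{k,4\ln k\}$, and the assumption on $\gamma$ gives

$$48L\Delta\le1,\qquad q\gamma^2\le1,\qquad qL\Delta^2\le1. \tag{1}$$

A user of type $0$ has mean payoff $\alpha$ on every arm. For type $j$ the mean is $\alpha+\delta_j(x)$, where

$$\delta_j(x)=\Delta\xi_j-\beta,\qquad 0\le\beta=\alpha\big(1-\sqrt{1-\gamma^2}\big)\le\Delta\gamma .$$

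In particular $|\delta_j|\le2\Delta$. The likelihood ratio of a payoff $a$ under type $j$ to type $0$ is $1+\delta_j(x)h(a)$, with $h(a)=a/(1+\alpha a)$. Under type $0$ we have $\mathbb Eh=0$, $\mathbb Eh^2\le2$ and $|h|\le2$. Since

$$-\ln(1+y)\le-y+y^2\qquad(y\ge-1/2), \tag{2}$$

one payoff contributes at most $2\delta_j(x)^2\le8\Delta^2$ to $\mathrm{KL}(\text{type }0\,\|\,\text{type }j)$.

Divide time into *epochs* of $nL$ rounds. For the next three lemmas, fix an epoch, its starting state, and all the types. Let $M$ be the state at the end of the epoch. For the first two lemmas, also fix the sequence of arrivals.

Generate each payoff by comparing an independent uniform seed with its probability of being $+1$. Let $D_i$ consist of the contexts and seeds of user $i$ in this epoch, and put $I_i=I(M;D_i)$. The $D_i$ are independent, so

$$\sum_iI_i\le H(M)\le ns. \tag{3}$$

Consider a user $i$ of type $0$ with $N\le6L$ visits. Index these visits by $t=1,\dots,N$, and let $Y=(a_t,\xi_t)_{t\le N}$ list the payoffs and the patterns of the *selected* arms. Let $\nu$ be the law of $N$ type-0 payoffs and $N$ patterns, all independent. Adaptive selection makes the law of $Y$ differ from $\nu$. The first lemma bounds the effects of selection and memory together.

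**Lemma 1.** *If $\mathbb E_{Y'\sim\nu}\,e^{f(\mu,Y')}\le1$ for every state $\mu$, then $\mathbb Ef(M,Y)\le I_i+N\ln c$.*

*Proof.* For a fixed sequence $\sigma\in\{1,\dots,c\}^N$ of arm indices, let $Y_\sigma$ be the list obtained by selecting those arms. Payoffs of type $0$ do not depend on the arm, so $Y_\sigma$ is a function of $D_i$ with law $\nu$. Since $Y$ is one of the $Y_\sigma$,

$$f(M,Y)\le F(M,D_i):=\ln\sum_\sigma e^{f(M,Y_\sigma)} .$$

Under the product of the marginal laws of $M$ and $D_i$, we have $\mathbb Ee^F\le c^N$. Now apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$ to the joint law and this product. ∎

Define the score vector $Z\in\mathbb R^q$ by $Z_j=\sum_th(a_t)\xi_{t,j}$.

**Lemma 2.** $\ \mathbb E\,\big\|\mathbb E[Z\mid M]\big\|^2\le C\ell\,(I_i+L\ln c)$.

*Proof.* Let $V_j$ count the visits with $\xi_{t,j}\ne0$. Write $Z_j=Z_j'+Z_j''$, where $Z_j'$ collects the first $12\ell$ of those visits.

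Under $\nu$, condition on the payoffs and on the supports of the patterns. The remaining signs are independent and uniform. Hence $\mathbb E_\nu e^{w^\top Z'}\le e^{24\ell\|w\|^2}$ for every $w$. Apply Lemma 1 with

$$f=w(M)^\top Z'-24\ell\|w(M)\|^2,\qquad w(M)=\frac{\mathbb E[Z'\mid M]}{48\ell}.$$

This gives $\mathbb E\|\mathbb E[Z'\mid M]\|^2\le96\ell\,(I_i+N\ln c)$.

Under the actual law, whether a visit contributes to $Z_j''$ is decided before its payoff is drawn. So $Z''_j$ is a sum of martingale differences, and

$$\mathbb E\|Z''\|^2\le2\sum_j\mathbb E(V_j-12\ell)_+ .$$

Under $\nu$, the $V_j$ are independent binomials of mean at most $6\ell$. Therefore

$$\mathbb E_\nu e^{(V_j-12\ell)_+}\le1+e^{6(e-1)\ell-12\ell}\le1+1/q .$$

Lemma 1 thus applies to $f=\sum_j(V_j-12\ell)_+-1$, and gives $\mathbb E\|Z''\|^2\le2(1+I_i+N\ln c)$. Combine the two estimates, using Jensen's inequality for $Z''$ and $N\le6L$. ∎

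Let $Q$ be the law of $M$ given the arrivals. For a user $i$ of type $0$, let $Q^{i,j}$ be that law when the type of $i$ is changed to $j$, with the same starting state.

**Lemma 3.** *With the expectation taken over the arrivals in the epoch,*

$$\mathbb E\sum_{i:J_i=0}\ \sum_{j\in\mathcal J}\mathrm{KL}(Q\|Q^{i,j})\le C\Delta^2nLB .$$

*Proof.* We prove two bounds for a user $i$ of type $0$ with $N$ visits.

The first ignores the memory. By data processing and the chain rule, $\mathrm{KL}(Q\|Q^{i,j})\le2\sum_t\mathbb E\,\delta_j(\bar x_t)^2$. Among $c$ independent patterns,

$$\mathbb E\max\|\xi\|^2\le\ln\big(c\,\mathbb Ee^{\|\xi\|^2}\big)\le\ln c+2q/c .$$

Together with $q\beta^2\le\Delta^2$, this yields

$$\sum_j\mathrm{KL}(Q\|Q^{i,j})\le C\Delta^2N\,(q/c+\ln c). \tag{4}$$

Summing (4) over users proves the lemma when $s\ge k$.

For the second bound, suppose $N\le6L$. Put $\Pi_t=\prod_{t'\le t}\big(1+\delta_j(\bar x_{t'})h(a_{t'})\big)$. Then $\Pi_N$ is the likelihood ratio of the epoch's contexts and payoffs, which determine $M$. Hence $dQ^{i,j}/dQ=\mathbb E[\Pi_N\mid M]$. By (1), every $\Pi_t$ lies in $[1/2,2]$, so (2) gives

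$$\mathrm{KL}(Q\|Q^{i,j})\le\mathbb E\big(\mathbb E[\Pi_N-1\mid M]\big)^2 .$$

With the convention $Z_{-j}=-Z_j$, we have

$$\Pi_N-1-\Delta Z_j=\sum_t\big[(\Pi_{t-1}-1)\,\delta_j(\bar x_t)-\beta\big]h(a_t).$$

Both $\Pi_t$ and this sum are martingales. Orthogonality of increments first gives $\mathbb E(\Pi_t-1)^2\le32N\Delta^2$. It then bounds the second moment of the sum by $CL\Delta^2(L\Delta^2+\gamma^2)$, which is at most $CL\Delta^2/q$ by (1). Summing over $j$ and using Lemma 2,

$$\sum_j\mathrm{KL}(Q\|Q^{i,j})\le C\Delta^2\ell\,(I_i+L\ln c).$$

By (3) and $L=c\ell$, the users with at most $6L$ visits contribute at most $C\Delta^2nL(s/c+\ell\ln c)$ in total.

For the other users we apply (4). If $N'\sim\mathrm{Bin}(nL-1,1/n)$, the Chernoff bound gives

$$\mathbb E\big[N\,\mathbf 1\{N>6L\}\big]=L\,\mathbb P(N'\ge6L)\le L2^{-6L}\le L/q .$$

These users therefore contribute at most $C\Delta^2nL\ln c$ in expectation. This proves the lemma when $s<k$. ∎

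*Proof of Theorem 1.* Let round $t$ follow $b\le t/(nL)$ complete epochs, with final states $M_1,\dots,M_b$. Condition on the arrivals before round $t$ and on $i_t=i$. Let $K_{i,j}$ be the KL divergence of the law of $\bar x_t$ given $J_i=0$ from its law given $J_i=j$.

Apply the chain rule to the other users' types, then to $M_1,\dots,M_b$, and then to the data seen so far in the current epoch. These determine $\bar x_t$. Given the types and its starting state, an epoch is independent of the earlier ones. Write $Q_{b'}$ and $Q_{b'}^{i,j}$ for the laws of Lemma 3 in epoch $b'$. Since $\mathbb P(J_i=0)=1/2$,

$$K_{i,j}\le2\sum_{b'\le b}\mathbb E\Big[\mathbf 1\{J_i=0\}\,\mathrm{KL}\big(Q_{b'}\|Q_{b'}^{i,j}\big)\Big]+8\Delta^2N_i,$$

where $N_i$ counts the earlier visits of $i$ in the current epoch.

Average over the earlier arrivals, over uniform $j\in\mathcal J$, and over $i$, which is uniform and independent of those arrivals. Lemma 3 bounds the average by

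$$\frac{C\Delta^2tB}{nq}+8\Delta^2L .$$

The second term is at most $\Delta/6\le0.01$. The first is at most $0.01$ in the stated range of $t$, if $C_0$ is large. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.1$.

Under type $0$, the average of $\xi_j(\bar x_t)$ over $j\in\mathcal J$ is zero. So the average over $j$ of $\mathbb E[\xi_j(\bar x_t)\mid J_{i_t}=j]$ is at most $0.2$. On the other hand,

$$\mathbb E\max_{x\in C_t}\xi_j(x)=1-\Big(1-\frac1{2c}\Big)^c-(2c)^{-c}\ge1-e^{-1/2}-\frac1{16}>0.33 .$$

The arriving user has a nonzero type with probability $1/2$. Hence $\mathbb Er_t\ge\frac12(0.13)\Delta\ge\Delta/16$, and this survives averaging over the random string.

For the last claim, choose $\gamma$ so that $\Delta^2=nk/(C_0TB)$. If $T\ge nc^2d^4$ and $C_0$ is large, then $\gamma\le1/(24ck)$. The regret averaged over types is at least $T\Delta/16$, so some assignment of types gives at least that much. ∎

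### A.2 Proof of Theorem 2

**Lemma 4.** *The policy (E1) and the distribution (E2) exist.*

*Proof.* For $x\in C_t$, let $w(x)=1+\max_{x'\in C_t}v^\top(x'-x)/\epsilon$. Give each arm probability $1/(c\,w(x))$, and put the remaining mass on a greedy arm. This policy has $g_v\le\epsilon$. For any $\pi$, Cauchy–Schwarz gives

$$(z^\top\phi_\pi)^2\le\mathbb E_\pi[w(\bar x)]\ \mathbb E\sum_{x\in C_t}\frac{(z^\top x)^2}{w(x)}\le\Big(1+\frac{g_v(\pi)}\epsilon\Big)c\|z\|_\Sigma^2 ,$$

which is (E1).

For (E2) we use the theorem of Kiefer and Wolfowitz (1960): a compact set $\Psi$ of linear functionals on $U$ carries a finitely supported distribution with $\max_{\psi\in\Psi}\psi(z)^2\le\dim(U)\,\mathbb E\,\psi(z)^2$ for all $z\in U$. For a bounded set the same holds with an extra factor $2$, by passing to the closure and perturbing the support.

Apply this to the functionals $\phi_\pi/\sqrt{1+g_v(\pi)/\epsilon}$, and call the distribution $p_0$. Set $p(\pi)=p_0(\pi)/(1+g_v(\pi)/\epsilon)$, with the remaining mass on the greedy policy. Both requirements follow. ∎

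For Lemmas 5–7, fix a phase with $\tau\le T$, condition on its start, and fix a group of $N$ users. "With high probability" means with probability $1-O(1/T)$.

An observation of user $i$ has mean $\theta_i=A\Sigma u_i$, second moment $A\Sigma A\preceq I$, and norm at most $\rho^{-1/2}$. After rounding, its mean is unchanged and its covariance is at most $2I$.

Also, $\|\Sigma^{1/2}A\|\le1$ and $\|\Sigma^{1/2}(A^2\Sigma-I)\|\le\sqrt\rho$. Hence, for all $y$ and all $\|u\|\le1$,

$$\|Ay-u\|_\Sigma\le\|y-A\Sigma u\|+\sqrt\rho . \tag{5}$$

Let $P$ be the orthogonal projection onto $W$, and put $\eta_i=\|AP\theta_i-u_i\|_\Sigma$.

**Lemma 5.** *With high probability, $\sum_i\eta_i^2=O\big(N\rho+(N/d+d^5)/\tau\big)$.*

*Proof.* By (5), it suffices to bound $\sum_i\|(I-P)\theta_i\|^2$, and we may assume $m<d$. Define

$$H=\sum_i\theta_i\theta_i^\top,\qquad \zeta=\frac2\tau\Big(\frac N{d^2}+100d^4\Big),\qquad F=(H+\zeta I)^{-1/2}.$$

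Then $\sum_i\|F\theta_i\|^2\le d$ and $\mathbb E\|F(y_i-\theta_i)\|^2\le\sigma^2:=2d/(\tau\zeta)$.

Given the observations, $G$ has mean $\sum_iy_iy_i'^\top$, which in turn has mean $H$. The conditional variance of $FGF$ in Frobenius norm is at most $\frac2b\sum_i\|Fy_i\|^2\sum_i\|Fy_i'\|^2$. Adding the variance of the conditional mean, and using independence across users and halves,

$$\mathbb E\|F(G-H)F\|_{\rm Fr}^2\le\frac2b(d+N\sigma^2)^2+2d\sigma^2+N\sigma^4\le\frac8{100}+\frac1{50}+\frac1{400}<\frac18 .$$

So with probability at least $1/2$ this norm is at most $1/2$. The symmetric part $G_s$ of $G$ then satisfies

$$\tfrac12H-\tfrac\zeta2I\preceq G_s\preceq\tfrac32H+\tfrac\zeta2I .$$

Since $H$ has rank at most $m$, the $(m+1)$-st largest eigenvalue of $G_s$ is at most $\zeta/2$. Thus $z^\top Hz\le2\zeta$ for every unit vector $z$ orthogonal to the top $m$ eigenvectors.

At least one repetition succeeds with probability at least $1-2^{-\Lambda}$. In that case $\sum_i\|(I-P)\theta_i\|^2\le2d\zeta$. ∎

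Call a partition of the group *good* if it has at most $m\Lambda$ blocks and there are numbers $f_i\ge0$ such that

$$\|u_i-u_{i'}\|_*\le f_i+f_{i'}\ \text{ within each block},\qquad\sum_if_i^2=\widetilde O\Big(\frac{N\Gamma+m^2d^7}\tau\Big).$$

**Lemma 6.** *In sketch mode, Step 2 returns a good partition with high probability.*

*Proof.* Write $y_i=\mu_i+\varepsilon_i$, where $\mu_i=R\theta_i$. Observations have norm $O(\sqrt\tau)$ in this mode. So for each unit vector $z$, Bernstein's inequality gives

$$\mathbb P\big(|z^\top\varepsilon_i|>\Lambda/\sqrt\tau\big)\le T^{-4}.$$

In particular, $\|\varepsilon_i\|^2\le r\Lambda^2/\tau$ for all $i$ with high probability.

Take a $1/\sqrt r$-net of the unit sphere in the range of $R$, of size at most $(3\sqrt r)^r$. By independence, the probability that $r$ users exceed the threshold at a common net point is at most $(3\sqrt r\,NT^{-4})^r$. Hence, with high probability, every unit vector $z$ has fewer than $r$ users with $|z^\top\varepsilon_i|>2\Lambda/\sqrt\tau$.

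The $\mu_i$ are feasible in the minimization, so $\sum_i\|\hat\mu_i-\mu_i\|^2\le2\sum_i\varepsilon_i^\top(\hat\mu_i-\mu_i)$. The differences $\hat\mu_i-\mu_i$ have at most $m^2$ distinct directions $z_i$. By Cauchy–Schwarz,

$$\sum_i\|\hat\mu_i-\mu_i\|^2\le4\sum_i(z_i^\top\varepsilon_i)^2\le\frac{4(4N+m^2r^2)\Lambda^2}\tau . \tag{6}$$

For fixed $z\in W$, we have $\mathbb P\big(\|Rz\|^2<\frac r{2k'}\|z\|^2\big)\le e^{-r/11}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Either $R=P$ or $r\ge\Lambda$. So with high probability,

$$\|P(\theta_i-\theta_{i'})\|\le\sqrt{2k'/r}\,\|\mu_i-\mu_{i'}\|\qquad\text{for all }i,i'.$$

Now $\|u_i-u_{i'}\|_*\le\sqrt c\,\big(\eta_i+\eta_{i'}+\|P(\theta_i-\theta_{i'})\|\big)$, and $\hat\mu_i$ is constant on blocks. We can therefore take

$$f_i=\sqrt c\,\big(\eta_i+\sqrt{2k'/r}\,\|\hat\mu_i-\mu_i\|\big).$$

The bound on $\sum_if_i^2$ follows from Lemma 5 and (6), because $c,r,k'\le d$ and $c\le ck'/r=\widetilde O(\Gamma)$. ∎

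**Lemma 7.** *In scan mode, Step 2 returns a good partition with high probability.*

*Proof.* With high probability, the following hold in all passes and at all levels $l$.

1. Every average payoff is within $\beta_l$ of its mean $u_i^\top\phi_\pi$. Each failure has probability at most $2e^{-\Lambda/2}$, by Hoeffding's inequality.
2. If a difference $z$ of two cluster vectors has $p\{\pi:|z^\top\phi_\pi|>D\beta_l\}>2^{-l}$, then a policy in this set is drawn at level $l$. Each failure has probability at most $e^{-\Lambda}$. The number $D=O(\Lambda^2)$ is fixed below.

*There are few blocks.* By the first property, two users of one cluster never lie on opposite sides of a bin. The members of a cluster that are not set aside thus stay in one block. So a pass yields at most $m$ blocks.

*All users are assigned.* At each split, charge $1/\Lambda$ to every user on the smaller side. This pays for the users set aside. A user is charged at most $\log_2n\le\Lambda/2$ times per pass, since its block at least halves each time. So each pass assigns at least half of its users, and $\Lambda$ passes suffice.

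*Blocks are narrow.* Consider a block with no separator. Take a bin strictly between its extreme occupied bins, with $N_-$ members to its left and $N_+$ to its right. The bin holds more than $\min\{N_-,N_+\}/\Lambda$ members. If $N_-\le N_+$, moving one bin to the right multiplies $N_-$ by more than $1+1/\Lambda$. This can happen $O(\Lambda\log n)$ times, and the other case is symmetric.

The block therefore spans $O(\Lambda^2)$ bins. So there is a deterministic $D=O(\Lambda^2)$, with $D\ge2$, such that the mean payoffs of its members differ by at most $D\beta_l$.

Let $i$ and $i'$ share a final block, and put $z=u_i-u_{i'}$. The second property forces $p\{|z^\top\phi_\pi|>D\beta_l\}\le2^{-l}$ at every level. At the top level $D\beta_l\ge2\ge|z^\top\phi_\pi|$. Consequently

$$\|z\|_p^2\le D^2\beta_0^2+\sum_{l<\log_2\tau}2^{-l}D^2\beta_{l+1}^2=\widetilde O(1/\tau).$$

Write $z=AP(\theta_i-\theta_{i'})+z'$. The first term lies in $AW$, and $\|z'\|_*\le\sqrt{2d}\,(\eta_i+\eta_{i'})$. Also $\|z'\|_p^2\le2\|z'\|_*^2$, since $\mathbb E_pg_v\le\epsilon$. Thus (E2) gives

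$$\|z\|_*\le\|z'\|_*+\sqrt{2k'}\,\big(\|z\|_p+\sqrt2\,\|z'\|_*\big).$$

We can take $f_i=\widetilde O\big(\sqrt k\,(\tau^{-1/2}+\sqrt d\,\eta_i)\big)$. Lemma 5 with $\rho=1/(d\tau)$ gives $\sum_if_i^2=\widetilde O((Nk+d^7)/\tau)$, and $k\le2\Gamma$ in this mode. ∎

**Lemma 8.** *Given the start of a phase with $\tau\le T$, we have $\mathbb E\sum_{i=1}^n\|v_i'-u_i\|_*^2=\widetilde O(n\Gamma/\tau)$.*

*Proof.* Let $\bar u_i$ be the average of the true vectors in the block of $i$. In a group with a good partition, convexity gives $\sum_i\|u_i-\bar u_i\|_*^2\le4\sum_if_i^2$. For any partition this sum is at most $4N$, so failures add $O(N/T)$ in expectation.

Step 3 uses fresh observations and at most $m\Lambda$ blocks. By (5),

$$\mathbb E\sum_i\|\hat u_i-\bar u_i\|_*^2\le2\kappa\Big(N\rho+\frac{2m\Lambda d}\tau\Big).$$

In both modes $\kappa\le2d$ and $\kappa\rho\le2\Gamma/\tau$. Summing over at most $m$ groups,

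$$\mathbb E\sum_{i=1}^n\|\hat u_i-u_i\|_*^2=\widetilde O\Big(\frac{n\Gamma+m^3d^7}\tau\Big)=\widetilde O\Big(\frac{n\Gamma}\tau\Big).$$

The true vectors, rounded to the net, are feasible in Step 4. By the triangle inequality,

$$\Big(\sum_i\|v_i'-u_i\|_*^2\Big)^{1/2}\le2\Big(\sum_i\|\hat u_i-u_i\|_*^2\Big)^{1/2}+\frac{\sqrt n}T ,$$

and the claim follows. ∎

*Proof of Theorem 2.* Choose $\tau_0=\widetilde O(\Gamma)$ so that the bound of Lemma 8 is at most $n\tau_0/\tau=n\epsilon^2$. If $n\tau_0>T$, any algorithm has regret at most $2T\le2\sqrt{nT\tau_0}$. Assume otherwise.

A phase lasts at least $n\tau$ rounds. So any phase $h$ that starts by round $T$ has $4^hn\tau_0\le4T$, and in particular $\tau\le T$. We bound the regret of running all phases that satisfy this inequality to completion.

At the start of a phase, let $E_i\ge0$ be the least number such that, for all policies,

$$g_{u_i}\le2g_{v_i}+E_i\qquad\text{and}\qquad g_{v_i}\le2g_{u_i}+E_i .$$

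We claim that $\mathbb E\sum_iE_i\le34n\epsilon$. In phase $0$ this holds because $E_i\le2$.

For the induction step, drop the index $i$ and put $\delta=\|v'-u\|_*$. For every $\pi$,

$$|(v'-u)^\top\phi_\pi|\le\frac{2\delta^2}\epsilon+\frac{\epsilon+g_v(\pi)}8\le\chi+\frac{g_u(\pi)}4,\qquad\chi:=\frac{2\delta^2}\epsilon+\frac{\epsilon+E}8 .$$

Comparing $\pi$ with the greedy policy for $u$ gives $g_u\le\frac43g_{v'}+\frac83\chi$. Comparing it with the greedy policy for $v'$ gives $g_{v'}\le\frac54g_u+2\chi$. So the next value of $E$ is at most $(16\delta^2/\epsilon+\epsilon+E)/3$. By Lemma 8, its expected sum over users is at most $17n\epsilon=34n(\epsilon/2)$. This proves the claim.

Given the start of the phase, each policy assigned to user $i$ has expected $g_{v_i}$ at most $\epsilon$. Its expected regret is therefore at most $2\epsilon+E_i$. The number of visits of a user in a sweep is independent of that policy, and has mean at most $1+\ln n$.

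A phase has $\widetilde O(\tau)$ sweeps, so it costs $\widetilde O(n\tau\epsilon)=\widetilde O(n\tau_02^h)$. Summing over $2^h\le2\sqrt{T/(n\tau_0)}$ gives $\widetilde O(\sqrt{nT\Gamma})$. The memory bound was shown in Section 4.1, and the matching lower bound is Theorem 1. ∎

### A.3 Further Comments

The regret theorem of Gentile et al. (2014) also assumes that $\mathrm{Var}[(z^\top X)^2]\le\lambda^2/(8\log4c)$ for every unit vector $z$. Li et al. (2025) questioned whether this can be met, and gave algorithms that do not need it. In fact no distribution on the sphere meets it when $d\ge2$.

To see this, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathbb E[XX^\top]$, which sum to one. Averaging over a uniform unit vector $z$,

$$\mathbb E_z\mathrm{Var}[(z^\top X)^2]=\frac{3-\big(1+2\sum_a\lambda_a^2\big)}{d(d+2)}=\frac{2\sum_{a\ne b}\lambda_a\lambda_b}{d(d+2)}\ge\frac{\lambda^2}2 .$$

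### A.4 Related Work

Li et al. (2019, 2025) improve the regret analysis of CLUB and keep a matrix per user. For $K$ fixed arms and unrestricted memory, Lu and Zhang (2026) obtain regret $\widetilde O(\sqrt{m(n+K)T})$, matching the lower bound of Lee et al. (2023). We know of no earlier memory–regret tradeoff for clustering of bandits. For one multi-armed bandit, a constant number of words suffices (Liau et al., 2018), unless adaptivity is also limited (Huang et al., 2026).

The closest predecessor of Theorem 1 is the hide-and-seek bound of Shamir (2014), which contains the $k/s$ law for finding one biased coordinate. Steinhardt and Duchi (2015) prove such a law for sparse regression. Srinivas et al. (2022) and Peng and Rubinstein (2023) establish it for prediction with expert advice. Direct sums over many instances appear in Braverman et al. (2016, 2020) and Brown et al. (2022), and bounding the conditional mean of a sub-Gaussian score follows Barnes et al. (2020).

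For constant $c$, our lower bound adapts those ideas to interleaved users who share one memory. The dependence on $c$, which produces the three regimes, needs more. Epochs must span about $c$ visits per user, and the learner selects arms adaptively within them. Lemmas 1 and 2 handle this.

The outer loop of the algorithm follows Simchi-Levi and Xu (2022), and (E1) is the inverse gap weighting of Abe and Long (1999). The reweighting in (E2) is that of Zhu et al. (2022), applied to expected feature vectors as in Hanna et al. (2023). Step 1 uses a matrix product sketch (Clarkson and Woodruff, 2009). The scan combines sampling at several accuracies, as in Lee et al. (2023), with region growing (Leighton and Rao, 1999).

### A.5 Further Research

Three questions remain open. The first is whether the same tradeoff can be attained in polynomial time, or without knowing $\mathcal D$. The second is the tradeoff for fewer than $m^3d^7$ users, where learning the cluster vectors may compete for memory. The third is the rate below $\log^2T$ bits per user. Theorem 1 holds in all these settings, but we have not shown that it is tight there.
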